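# A short proof of a corrected iteration bound for infeasible primal–dual path following in convex *QCQP*

Claude

*Autonomous unpublished manuscript*

**Abstract** Selamat, Laouar and Brahimi state that their infeasible interior-point method solves a convex quadratically constrained quadratic program (*QCQP*) with $m$ constraints in $O(\sqrt m\log(m/\varepsilon))$ Newton steps whenever the initial gap and residuals are $O(m)$. For one update strategy they state the bound $O(\sqrt{m\log(m/\varepsilon)})$. Two examples with $m=1$ show that the second bound is false and that the first cannot hold uniformly under this hypothesis. We prove a corrected theorem for problems that have a *KKT* point. It keeps the infeasible central path and the Newton system, but uses full steps and an adaptive barrier update. From any $x^0$ and $\lambda^0>0$, with centered slacks, the method takes $O(\sqrt m\,T+\sqrt{\Gamma T})$ steps. Here $T$ is the logarithm of the required error reduction, and $\Gamma$ is an explicit quantity that vanishes for feasible starts and for sufficiently large uniform starts. The proof rests on one identity, one telescoping sum and the Cauchy–Schwarz inequality. We also give a short proof of the authors' kernel decrease estimate, under the hypotheses that their argument uses implicitly.

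**Keywords** Quadratically constrained quadratic programming, Infeasible central path, Full Newton steps, Kernel functions, Iteration complexity.

**AMS 2020 subject classifications** 90C20, 90C25, 90C51

## 1. Introduction

Interior-point methods solve convex programs by following a central path with Newton's method. For $m$ inequality constraints and a well-centered feasible start, the number of steps is of order $\sqrt m$ times a logarithm. Monteiro and Adler [8] proved such a bound for convex quadratic programming. The self-concordance theory of Nesterov and Nemirovskii [10] also covers quadratic constraints.

From an infeasible start, the same order is usually obtained through an auxiliary problem. Ye, Todd and Mizuno [16] introduced the homogeneous self-dual embedding for linear programming. Chen et al. [2] analyze such a model for second-order cone programs, which include convex *QCQPs*, by Jordan-algebra techniques. Karimi and Tunçel [5] and Nesterov [9] give general infeasible-start methods based on self-concordant barriers and their conjugates.

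For methods that follow the infeasible central path of the original problem, the standard bounds are linear in $m$. This is the case in the work of Mizuno [7] and Roos [13] on linear programming, and in the recent work of Lee and Yun [6] on complementarity problems. Roos conjectured a bound on a condition number that would give the order $\sqrt m$, and Gu and Roos [4] disproved that conjecture.

Selamat, Laouar and Brahimi [14] apply the kernel functions of [1, 12] along the infeasible central path of

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{P1}$$

where $f(x)=\frac12x^\top Q_0x+c_0^\top x+d_0$ and $g_i(x)=\frac12x^\top Q_ix+c_i^\top x+d_i$ are convex. Let $M_0$ be the largest of the initial gap and the two initial residual norms. Their main result [14, Remark 5 and Table 1] assumes $M_0=O(m)$. It asserts $O(\sqrt m\log(m/\varepsilon))$ Newton steps for three barrier update strategies (S1)–(S3), and $O(\sqrt{m\log(m/\varepsilon)})$ steps for a fourth strategy (S4). It is deduced from a decrease estimate for the kernel barrier [14, Theorem 2].

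**That main result is false at its stated strength, so we prove a corrected version.** Our contributions are the following.

- We prove the bound $O(\sqrt m\,T+\sqrt{\Gamma T})$ for an adaptive full-step method with centered initial slacks, assuming convexity and the existence of a *KKT* point (Theorem 1). The proof needs no kernel calculus, self-concordance, conic reformulation or embedding.
- We show that restarts make the dependence on the solution logarithmic (Corollary 1). For linear programming we obtain the order $\sqrt m$ without restarts, under Roos's assumption on the start (Corollary 2).
- We prove the estimate of [14, Theorem 2] directly and with the same constant, after making its hypotheses on the search direction and on the constant $q$ explicit (Proposition 1).
- We show that the bound for (S4) fails on a fixed problem, and that the algorithm of [14] admits no bound in terms of $m$, $M_0$ and $\varepsilon$ alone (Examples 1 and 2).

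Several ingredients are classical. Taking the largest admissible barrier update is the idea of largest-step methods [3], and counting steps by length in a local metric is studied in [11]. Lemma 3 is a quadratic convergence estimate of the kind found in [8]. Lemma 5 adapts the usual comparison with an optimal solution [7, 13, 15]. The step that we have not found in earlier work is Lemma 4, which shows that the cost of infeasibility telescopes. It is therefore unnecessary to bound this cost at each iteration.

Section 2 describes the method, and Section 3 studies the Newton step and the kernel function. Section 4 proves the complexity bound. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. Solving convex *QCQP*

Products and quotients of vectors are componentwise, and $e$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $|u|_Q=(u^\top Qu)^{1/2}$ for $Q\succeq0$. The Lagrangian is $\mathcal L(x,\lambda)=f(x)+\lambda^\top g(x)$.

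### Regularity assumptions

**(A1)** The matrices $Q_0,\dots,Q_m$ are symmetric positive semidefinite.

**(A2)** There is a *KKT* point $(x^\star,\lambda^\star)$, that is,
$$\nabla_x\mathcal L(x^\star,\lambda^\star)=0,\qquad \lambda^\star\ge0,\qquad s^\star:=-g(x^\star)\ge0,\qquad\lambda^\star s^\star=0.$$

Assumption (A2) holds in the setting of [14], where Slater's condition holds and the optimum is attained.

Let $V$ be the space of vectors $u$ with $Q_iu=0$ for $i\ge0$ and $c_i^\top u=0$ for $i\ge1$. Stationarity in (A2) gives $c_0^\top u=0$ on $V$, so $f$ and $g$ are constant along $V$. By restricting $x$ to $V^\perp$, we may assume that $V=\{0\}$.

### 2.1. Infeasible central path

A point $w=(x,\lambda,s)$ is *interior* if $\lambda,s>0$. Put

$$F(w)=\big(r_d(w),\,r_p(w),\,\lambda s\big),\qquad r_d(w)=\nabla_x\mathcal L(x,\lambda),\qquad r_p(w)=g(x)+s.$$

An interior point is an *$\varepsilon$-solution* if $\|r_d(w)\|$, $\|r_p(w)\|$ and $\lambda^\top s$ are all at most $\varepsilon$.

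Choose any $x^0\in\mathbb R^n$, $\lambda^0>0$ and $\mu_0>0$, and take the centered slacks $s^0=\mu_0e/\lambda^0$. Write $F^0=F(w^0)=(r_d^0,r_p^0,\mu_0e)$. The infeasible central path is given by

$$F(w)=\nu F^0,\qquad 0<\nu\le1.$$

Throughout, $\mu=\nu\mu_0$. We only use approximate solutions of this system, so no existence theorem for the path is needed.

### 2.2. Newton direction and proximity measure

Let $H=H(\lambda)=Q_0+\sum_i\lambda_iQ_i$, and let $J=J(x)$ be the Jacobian of $g$. For a direction $\Delta=(\Delta x,\Delta\lambda,\Delta s)$ at an interior point, we always write $y=\Delta\lambda/\lambda$ and $z=\Delta s/s$. Then

$$F'(w)\Delta=\big(H\Delta x+J^\top\Delta\lambda,\ \ J\Delta x+\Delta s,\ \ \lambda s(y+z)\big).$$

Let $E=(E_d,E_p,E_c)=F(w)-\nu F^0$ be the current error. The Newton direction $\Delta(h)$ for the target $(1-h)\nu$ is defined by

$$F'(w)\Delta(h)=-E-h\nu F^0.\tag{1}$$

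We measure directions by the seminorm

$$\|\Delta\|_w^2=2|\Delta x|_H^2+\sum_{i=1}^m\lambda_is_i(y_i^2+z_i^2).$$

**Definition 1.** Let $0<\rho\le1/10$. An interior point $w$ belongs to $\mathcal N(\nu,\rho)$ if

$$|E_d^\top u|\le\rho^2\sqrt\mu\,|u|_H\ \text{ for all }u,\qquad E_p\ge0,\qquad\lambda^\top E_p\le\rho^2\mu,\qquad\|E_c\|\le\rho^2\mu.$$

Clearly $w^0\in\mathcal N(1,\rho)$. Every $w\in\mathcal N(\nu,\rho)$ satisfies

$$0.99\mu\le\lambda_is_i\le1.01\mu,\qquad 0\le E_p<s.\tag{2}$$

Hence, for every direction $\Delta$,

$$\|(y,z)\|\le1.01\,\frac{\|\Delta\|_w}{\sqrt\mu},\qquad\|y+z\|\le1.5\,\frac{\|\Delta\|_w}{\sqrt\mu}.\tag{3}$$

### 2.3. Algorithmic framework

Set

$$M_0=\max\{m\mu_0,\|r_d^0\|,\|r_p^0\|\},\qquad M=\max\{M_0,\|H(\lambda^0)\|\}.$$

> **Algorithm 1** Adaptive infeasible primal–dual method
>
> **Input:** $w^0$ as in Section 2.1, $\ 0<\varepsilon\le M$, $\ 0<\rho\le1/10$. Set $w=w^0$ and $\nu=1$.
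>
> 1. **While** $\nu>\varepsilon/(2M)$: find $h>0$ with $\|\Delta(h)\|_w=\rho\sqrt\mu$, then set $w\leftarrow w+\Delta(h)$ and $\nu\leftarrow(1-h)\nu$.
> 2. **While** $\|r_d(w)\|>\varepsilon$: set $w\leftarrow w+\Delta(0)$.
>
> **Output:** $(x,\lambda,s-E_p)$.

The direction $\Delta(h)$ is affine in $h$. A step therefore requires one factorization of $F'(w)$, at most two right-hand sides, and at most one scalar quadratic equation.

## 3. Theoretical properties of the Newton step and the kernel function

### 3.1. The Newton step

For $R=(R_d,R_p,R_c)\in\mathbb R^{n+2m}$, define the bilinear pairing

$$\langle R,\Delta\rangle_w=2R_d^\top\Delta x-2R_p^\top\Delta\lambda+R_c^\top(y+z).$$

**Lemma 1.** *At every interior point, $\langle F'(w)\Delta,\Delta\rangle_w=\|\Delta\|_w^2$ for all $\Delta$, and $F'(w)$ is nonsingular.*

*Proof*
The terms containing $J$ cancel, which leaves

$$2|\Delta x|_H^2-2\sum_i\lambda_is_iy_iz_i+\sum_i\lambda_is_i(y_i+z_i)^2=\|\Delta\|_w^2.$$

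If $F'(w)\Delta=0$, this identity gives $\Delta\lambda=\Delta s=0$ and $Q_i\Delta x=0$ for all $i\ge0$. The second block then reads $c_i^\top\Delta x=0$ for $i\ge1$. Thus $\Delta x\in V=\{0\}$. □

**Lemma 2.** *If $w\in\mathcal N(\nu,\rho)$, then $|\langle E,\Delta\rangle_w|\le\frac12\rho\sqrt\mu\,\|\Delta\|_w$ for all $\Delta$. In particular, $\|\Delta(0)\|_w\le\frac12\rho\sqrt\mu$.*

*Proof*
By Definition 1 and (3),

$$|\langle E,\Delta\rangle_w|\le\rho^2\big(2\sqrt\mu\,|\Delta x|_H+2\mu\|y\|_\infty+\mu\|y+z\|\big)\le(\sqrt2+2.02+1.5)\,\rho^2\sqrt\mu\,\|\Delta\|_w.$$

The numerical factor is less than $5$, and $5\rho^2\le\rho/2$. The last assertion follows because $\|\Delta(0)\|_w^2=-\langle E,\Delta(0)\rangle_w$ by Lemma 1. □

**Lemma 3.** *Let $w\in\mathcal N(\nu,\rho)$, $h\ge0$ and $0<\sigma\le\rho$. Suppose that $\|\Delta(h)\|_w\le\sigma\sqrt\mu$, and put $w^+=w+\Delta(h)$. Then*

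$$h\le1/5,\qquad\lambda^+\le1.11\lambda,\qquad w^+\in\mathcal N((1-h)\nu,\sigma).$$

*Proof*
The third block of (1) is $h\mu e=-E_c-\lambda s(y+z)$. By (2) and (3),

$$h\sqrt m\le\rho^2+1.01\cdot1.5\,\sigma<1/5.$$

Also $|y_i|,|z_i|\le1.01\sigma<0.11$. Hence $w^+$ is interior and $\lambda^+\le1.11\lambda$. Moreover, $H^+:=H(\lambda^+)\succeq0.89H$ and $\mu^+:=(1-h)\mu\ge0.8\mu$.

Since $F$ is quadratic, the new error is exactly the second-order term:

$$E_d^+=\sum_i\lambda_iy_iQ_i\Delta x,\qquad (E_p^+)_i=\tfrac12|\Delta x|_{Q_i}^2\ge0,\qquad E_c^+=\lambda s\,yz.$$

Using $|\Delta x|_H^2\le\sigma^2\mu/2$ and the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}
|u^\top E_d^+|&\le1.01\sigma\,|u|_H|\Delta x|_H\le0.72\,\sigma^2\sqrt\mu\,|u|_H\le\sigma^2\sqrt{\mu^+}\,|u|_{H^+},\\
(\lambda^+)^\top E_p^+&\le\tfrac{1.11}{2}|\Delta x|_H^2\le\sigma^2\mu^+,\\
\|E_c^+\|&\le\tfrac12\sum_i\lambda_is_i(y_i^2+z_i^2)\le\tfrac12\sigma^2\mu\le\sigma^2\mu^+.
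\end{aligned}$$

These are the conditions of Definition 1. □

*Remark 1.* Algorithm 1 is well defined. The convex function $h\mapsto\|\Delta(h)\|_w$ is below $\rho\sqrt\mu$ at $h=0$ by Lemma 2, and above it for $h>1/5$ by Lemma 3. It therefore takes this value at exactly one $h>0$. By Lemma 3, the first loop preserves $w\in\mathcal N(\nu,\rho)$. By Lemmas 2 and 3, $w\in\mathcal N(\nu,2^{-j}\rho)$ after $j$ steps of the second loop.

### 3.2. The kernel function

This subsection is not needed for Theorem 1. Let $p>1$, $\mathbf a>0$, $\beta\ge1$ and $A=\mathbf a(1+1/p)\exp(-1/p)+\beta$. The kernel of [14] is determined by $\psi(1)=0$ and

$$\psi'(t)=At-\frac{\beta+\mathbf a(1+t/p)\exp(-t/p)}{t^2},\qquad t>0.$$

Thus $\psi'(1)=0$ and

$$\psi''(t)=A+\frac{2\beta}{t^3}+\mathbf a\exp(-t/p)\Big(\frac1{p^2t}+\frac2{pt^2}+\frac2{t^3}\Big).$$

Put $\Psi(v)=\sum_i\psi(v_i)$, $\ \delta=\delta(v)=\frac12\|\nabla\Psi(v)\|$ and $K=A+2\beta+\mathbf a(p^{-2}+2p^{-1}+2)$. The two formulas give three facts.

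1. The function $\psi''$ is decreasing, and $\psi''(t)\le K/t^3$ on $(0,1]$.
2. Since $\psi''\ge A$, we have $0=\psi(1)\ge\psi(t)-\psi'(t)^2/(2A)$. Hence $\delta^2\ge A\Psi(v)/2$.
3. Since $t\psi''(t)+\psi'(t)>0$, the function $\psi\circ\exp$ is convex. Hence $\psi(\sqrt{t_1t_2})\le\frac12(\psi(t_1)+\psi(t_2))$.

The use of fact 3 and the step size below come from [1, 12].

**Proposition 1** (the estimate of [14, Theorem 2])**.** *Let $v>0$ with $\Psi(v)\ge1$, and suppose that*

$$d_\lambda+d_s=-\nabla\Psi(v),\qquad d_\lambda^\top d_s\ge0.\tag{4}$$

*Define $r\in(0,1)$ by $\psi'(r)=-4\delta$. Let $\alpha=1/\psi''(r)$ and $q\ge1+2/r$. Then $v+\alpha d_\lambda$ and $v+\alpha d_s$ are positive, and $v_+=\sqrt{(v+\alpha d_\lambda)(v+\alpha d_s)}$ satisfies*

$$\Psi(v_+)-\Psi(v)\le-\frac{\beta\sqrt{A/2}}{Kq\,(2+\sqrt{2A})}\,\Psi(v)^{1/2}.$$

*If $\delta\le\tau$, one may take $q=1+2\sqrt{(4\tau+A)/\beta}$.*

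*Proof*
By (4), $\|d_\lambda\|^2+\|d_s\|^2\le4\delta^2$. Since $\psi'(v_i)\ge-2\delta$ and $\psi'$ is concave,

$$2\delta\le\psi'(v_i)-\psi'(r)\le(v_i-r)/\alpha.$$

Hence the segments from $v$ to $v+\alpha d_\lambda$ and to $v+\alpha d_s$ lie in $[r,\infty)^m$. On $[r,\infty)$ we have $\psi''\le1/\alpha$. Fact 3 and Taylor's formula give

$$\Psi(v_+)-\Psi(v)\le\frac\alpha2\nabla\Psi(v)^\top(d_\lambda+d_s)+\frac\alpha4\big(\|d_\lambda\|^2+\|d_s\|^2\big)\le-\alpha\delta^2.$$

The equation for $r$ gives $\beta/r^2\le4\delta+A$, which proves the last assertion. Fact 2 and $\Psi(v)\ge1$ give $A\le\sqrt{2A}\,\delta$, so

$$\frac1\alpha\le\frac K{r^3}\le\frac{Kq}2\cdot\frac{4\delta+A}\beta\le\frac{Kq(2+\sqrt{2A})}\beta\,\delta.$$

Combine the last two displays and apply fact 2 once more. □

*Remark 2.* Conditions (4) are not listed in [14, Theorem 2], but its proof relies on them through the identity $\mathbb F_1'(0)=-2\delta^2$ and [14, Lemma 11]. They are not established there for the infeasible Newton direction. The sign condition cannot be dropped: for $m=1$ and $d_\lambda,d_s=-\psi'(v)/2\pm\kappa$, increasing $\kappa$ drives $v_+$ to $0$ and $\Psi(v_+)$ to infinity. Also, [14] defines $q$ as an upper bound for $1+2/t$ on $(0,1]$. No finite such bound exists, and only the value at $t=r$ is needed.

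## 4. Analysis of complexity

Define the affine function

$$\Phi(w)=\frac{(r_d^0)^\top(x-x^\star)-(r_p^0)^\top(\lambda-\lambda^\star)}{\mu_0},$$

and put $\Gamma=\max\{\Phi(w^0),0\}$. The algorithm does not use these quantities. We show that an update much smaller than $1/\sqrt m$ forces a large decrease of $\Phi$, and that $\Phi$ is bounded below.

### 4.1. The step size

**Lemma 4.** *Every step $w^+=w+\Delta(h)$ of the first loop satisfies*

$$\frac1h\le\frac{3\sqrt m}\rho+\frac4{\rho^2}\big(\Phi(w)-\Phi(w^+)\big).$$

*Proof*
Write $\Delta=\Delta(h)$. By the definition of the pairing,

$$\nu\langle F^0,\Delta\rangle_w=2\mu\big(\Phi(w^+)-\Phi(w)\big)+\mu\,e^\top(y+z).$$

Pair (1) with $\Delta$, and apply Lemma 1, Lemma 2 and (3):

$$\rho^2\mu=-\langle E,\Delta\rangle_w-h\nu\langle F^0,\Delta\rangle_w\le\tfrac12\rho^2\mu+2h\mu\big(\Phi(w)-\Phi(w^+)\big)+1.5\,h\mu\rho\sqrt m.$$

Subtract $\frac12\rho^2\mu$ and divide by $\frac12h\rho^2\mu$. □

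### 4.2. Theoretical number of iterations

**Lemma 5.** *If $w\in\mathcal N(\nu,\rho)$, then $\Phi(w)\ge-2m$.*

*Proof*
Put $u=x-x^\star$. By (A1) and (A2), $\mathcal L(x^\star,\lambda)\le f(x^\star)\le\mathcal L(x,\lambda^\star)$. Subtracting $\mathcal L(x,\lambda)$ from the two outer terms gives

$$-r_d(w)^\top u+\tfrac12|u|_H^2\le-g(x)^\top(\lambda-\lambda^\star).$$

Substitute $r_d(w)=\nu r_d^0+E_d$ and $g(x)=\nu r_p^0-(s-E_p)$. Definition 1 and (2) then give

$$\mu\Phi(w)\ge\big(\tfrac12|u|_H^2-E_d^\top u\big)-(s-E_p)^\top(\lambda-\lambda^\star)\ge-\tfrac12\rho^4\mu-s^\top\lambda\ge-2m\mu.$$

□

**Theorem 1.** *Assume (A1) and (A2). Let $x^0\in\mathbb R^n$, $\lambda^0>0$ and $\mu_0>0$ be arbitrary, and let $s^0=\mu_0e/\lambda^0$. Let $0<\varepsilon\le M$, $\ 0<\rho\le1/10$ and $T=\log(3M/\varepsilon)$. Then Algorithm 1 returns an $\varepsilon$-solution after at most*

$$\frac4\rho\Big(3\sqrt m\,T+\sqrt{\Gamma T}\Big)$$

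*Newton steps. For fixed $\rho$ and $\varepsilon\le1/2$, this is $O(\sqrt m\log(m/\varepsilon))$ whenever $M=O(m)$ and $\Gamma=O(m)$.*

*Proof*

**Step 1: The first loop.** Suppose that it has made $N\ge1$ steps, with updates $h_1,\dots,h_N$. Before the last of them we had $\nu>\varepsilon/(2M)$, and $h_N\le1/5$. So now $\nu\ge\varepsilon/(3M)$, and

$$\sum_kh_k\le-\sum_k\log(1-h_k)=\log(1/\nu)\le T.$$

Sum Lemma 4 over these steps, and apply Lemma 5 to the last iterate. By the Cauchy–Schwarz inequality,

$$N^2\le\Big(\sum_kh_k\Big)\Big(\sum_k\frac1{h_k}\Big)\le T\Big(\frac{3\sqrt m}\rho N+\frac{4(\Gamma+2m)}{\rho^2}\Big).$$

For $a,b\ge0$, the inequality $N^2\le aN+b$ implies $N\le a+\sqrt b$. Since $T\ge1$,

$$N\le\frac{3\sqrt m\,T+2\sqrt{(\Gamma+2m)T}}\rho\le\frac2\rho\Big(3\sqrt m\,T+\sqrt{\Gamma T}\Big).$$

Thus the loop terminates. From now on $N$ is its length, so that $(4/5)^N\le\nu\le\varepsilon/(2M)$.

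**Step 2: The second loop.** It makes at most $N$ steps. Indeed, after $N$ such steps, Remark 1 and Lemma 3 give $w\in\mathcal N(\nu,2^{-N}\rho)$ and $H\preceq1.11^{2N}H(\lambda^0)$. Taking $u=E_d$ in Definition 1 yields

$$\|E_d\|\le4^{-N}\sqrt{\mu\|H\|}\le(1.11/4)^NM\le\nu M.$$

Hence $\|r_d(w)\|\le2\nu M\le\varepsilon$.

**Step 3: The output.** By (2), the vector $\hat s=s-E_p$ satisfies $0<\hat s\le s$. Therefore $\lambda^\top\hat s\le1.01\,m\mu\le\varepsilon$. Finally, $\|g(x)+\hat s\|=\nu\|r_p^0\|\le\varepsilon$. □

*Remark 3.* A feasible start has $\Gamma=0$. In general,

$$\Gamma\le\frac{M_0}{\mu_0}\big(\|x^0-x^\star\|+\|\lambda^0-\lambda^\star\|\big).$$

For $\rho=1/10$ and any fixed start, the bound is at most $160\sqrt m\,T$ as soon as $T\ge\Gamma/m$.

*Remark 4.* The same run meets the kernel proximity test of [14] at every target $\bar\nu\in[\varepsilon/(2M),1]$, whichever strategy prescribes it. Choose the step with $(1-h)\nu\le\bar\nu\le\nu$. By convexity of the seminorm and Lemma 3, the point $w+\Delta(1-\bar\nu/\nu)$ lies in $\mathcal N(\bar\nu,\rho)$. Computing it requires no further linear system. At this point, $t=\lambda s/(\bar\nu\mu_0)$ and $v=\sqrt t$ are within distance $\rho^2$ of $e$. Hence $\delta(t),\delta(v)\le\frac12\psi''(0.99)\rho^2\le\tau$, provided that $\rho^2\le2\tau/\psi''(0.99)$.

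### 4.3. Choice of the starting point

Fix $x^0$ and take the uniform start $\lambda^0=s^0=\zeta e$, with $\mu_0=\zeta^2$. Expanding the definition of $\Phi$ gives

$$\zeta^2\Phi(w^0)=-m\zeta^2+k_1\zeta+k_0,\tag{5}$$

where

$$k_1=e^\top\big(J(x^0)(x^0-x^\star)-g(x^0)+\lambda^\star\big),\qquad k_0=\nabla f(x^0)^\top(x^0-x^\star)+g(x^0)^\top\lambda^\star.$$

Thus $\Gamma=0$ for all $\zeta\ge\zeta_\star:=1+|k_0|+|k_1|$. For $\zeta\ge1$ we also have $1\le M\le D\zeta^2$, with the computable constant

$$D=m+\|g(x^0)\|+\sum_{i=0}^m\big(\|Q_i\|+\|Q_ix^0+c_i\|\big).$$

**Corollary 1.** *Assume (A1) and (A2), and let $0<\varepsilon\le1$. From any $x^0$, and without knowledge of $\zeta_\star$, Algorithm 1 with restarts finds an $\varepsilon$-solution in at most*

$$720\sqrt m\,\log\max\{3D/\varepsilon,\ \zeta_\star^2\}$$

*Newton steps.*

*Proof*
For $j=0,1,\dots$, run the algorithm with $\rho=1/10$ from the uniform start with $\zeta_j=(3D/\varepsilon)^{2^j}$. Abandon run $j$ if it needs more than $360\sqrt m\log\zeta_j$ steps. Any completed run returns an $\varepsilon$-solution.

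In run $j$ we have $T\le3\log\zeta_j$. By Theorem 1, the run is completed if $\zeta_j\ge\zeta_\star$. The first such $\zeta_j$ is at most $\max\{3D/\varepsilon,\zeta_\star^2\}$. The budgets double, so their sum is at most twice the last one. □

**Corollary 2.** *Let all $Q_i=0$, and suppose that $\|\lambda^\star+s^\star\|_\infty\le\zeta$ for some KKT point. Let $0<\varepsilon\le M_0$. From the uniform start with parameter $\zeta>0$, Algorithm 1 with $\rho=1/10$ takes at most $120\sqrt m\log(3M_0/\varepsilon)$ Newton steps.*

*Proof*
Here $M=M_0$, $\ J(x^0)(x^0-x^\star)-g(x^0)=s^\star$ and $\nabla f=-J^\top\lambda^\star$. Hence $k_1=e^\top(s^\star+\lambda^\star)\le m\zeta$ and $k_0=-(\lambda^\star)^\top s^\star=0$. By (5), $\Gamma=0$. □

*Remark 5.* Corollary 2 has the starting assumption of Roos [13], with $\lambda$ as the standard-form primal variable. It does not conflict with [4]. That counterexample concerns an estimate that would justify an update of order $1/\sqrt m$ at every step. Lemma 4 allows individual updates to be much smaller, and controls only the sum of their reciprocals.

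## 5. Counterexamples to the original bounds

Consider any sequence of interior points generated by steps

$$w^+=w+\alpha\Delta,\qquad F'(w)\Delta=(\bar\nu r_d^0,\ \bar\nu r_p^0,\ \bar\mu e)-F(w),$$

where $\alpha\in(0,1]$, $\bar\nu\in[0,1]$ and $\bar\mu\in[0,\mu_0]$ may change at each step. This covers the algorithm of [14] under all four strategies. The primal right-hand side printed in that algorithm omits the term $g(x)+s$, but this term stays zero in both examples. Both problems satisfy Slater's condition and attain their optimum.

**Example 1** (the bound for (S4) is false)**.** Let $n=m=1$, $f(x)=x^2/2$ and $g(x)=-x$. Start from $w^0=(1,1,1)$ with $\mu_0=1$, so that $M_0=1$.

The residuals $r_d=x-\lambda$ and $r_p=s-x$ are linear and initially zero. Hence $x=\lambda=s$ at every iterate. The third Newton equation becomes $2x\Delta x=\bar\mu-x^2$, which gives $x^+\ge x/2$. After $N$ steps, $\lambda s\ge4^{-N}$. An $\varepsilon$-solution therefore requires

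$$N\ge\log_4(1/\varepsilon),$$

and this is not $O(\sqrt{\log(1/\varepsilon)})$.

The conclusion is the same for the test $m\mu\le\varepsilon$, $\delta\le\tau$ of [14]. Since $\psi'(t)\ge A(t-1)$ for $t\ge1$, that test forces $\lambda s\le(1+2\tau/A)^2\varepsilon$.

**Example 2** (the hypothesis $M_0=O(m)$ is insufficient)**.** Let $n=m=1$, $f(x)=x$ and $g(x)=-bx$, where $0<b<1/4$. Start from $w^0=(1/b,1,1)$ with $\mu_0=1$. Then $r_d^0=1-b$, $r_p^0=0$ and $M_0=M=1$.

The step rule of [14] ensures that $s^+\ge(1-\eta)s$ for a fixed $\eta\in(0,1)$. The third Newton equation gives

$$\alpha\Delta\lambda=\frac{\alpha\bar\mu}s-\alpha\lambda-\lambda\frac{\alpha\Delta s}s\le\frac1s+\lambda.$$

Consequently,

$$\lambda^++\frac1{s^+}\le\frac2{1-\eta}\Big(\lambda+\frac1s\Big).$$

Initially $\lambda+1/s=2$. Since $r_d=1-b\lambda$, a $\frac12$-solution requires $\lambda\ge1/(2b)$. Thus

$$N\ge\frac{\log(1/(4b))}{\log(2/(1-\eta))}.$$

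This tends to infinity as $b\to0$, while $m$, $M_0$ and $\varepsilon$ stay fixed. Here $\Gamma=1/b-1$. The argument also applies to Algorithm 1, with $\eta=0.11$, so the dependence on $\Gamma$ cannot be removed altogether from Theorem 1.

## 6. Conclusion

For a convex *QCQP* with a *KKT* point, adaptive full Newton steps from a centered start reach an $\varepsilon$-solution in $O(\sqrt m\,T+\sqrt{\Gamma T})$ iterations. The proof is short because the Newton error is an explicit quadratic term and the cost of infeasibility is the increment of an affine function. When $M$ and $\Gamma$ are $O(m)$, this gives the order stated in [14] for (S1)–(S3). Some hypothesis beyond $M_0=O(m)$ is necessary, and the order stated for (S4) is unattainable by these Newton steps.

Our upper bounds concern Algorithm 1. We do not decide whether the damped large-update algorithm of [14] satisfies a similar corrected bound, and we do not treat problems with an empty feasible set.
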